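# Robust total variation regularization in Hadamard spaces: error bounds for heavy-tailed noise and arbitrary outliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider total variation denoising with $\ell^1$ and Huber data terms for images with values in a separable Hadamard space. The noise is independent across pixels and need not have any moments. We assume that more than half of its mass, by a fixed margin, lies within a distance $\sigma$ of the true value. For the $\ell^1$ term, this must remain true after removing any narrow cone. In addition, an adversary may overwrite $K$ of the $N$ pixels. For centered noise and a suitable regularization parameter, we show that minimizers have expected truncated squared error $O(V\log N+K+1)$ on square grids and $O(V\log^{1/m}N+K+1)$ on cubic grids of dimension $m\ge3$. Here $V$ is the truncated total variation of the true image. The constants depend neither on the dimension of the data space nor on a lower curvature bound. For spaces containing a flat plane, such as the data space of diffusion tensor imaging, and for an explicit range of $V$ and $K$, we obtain the exact minimax rate when $m\ge3$. For $m=2$ the upper and lower bounds differ by the square root of a logarithm.

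## 1. Introduction

Images with values in a curved space occur in several applications. A standard example is diffusion tensor imaging, where each pixel carries a positive definite matrix. Weinmann, Demaret and Storath [20] proposed to denoise an image $f$ with values in such a space $(M,d)$ by minimizing

$$
J_f(x)=\sum_{i\in\Omega}H\big(d(x_i,f_i)\big)+\alpha\sum_{\{i,j\}\in E}d(x_i,x_j). \tag{1.1}
$$

We take $\Omega=\{1,\dots,n\}^m$ with $m\ge2$. We write $N=n^m$, and $E$ is the set of pairs of neighboring pixels. Besides the quadratic data term, [20] treats the $\ell^1$ and the Huber data term,

$$
H(s)=s\qquad\text{and}\qquad H(s)=\begin{cases}s^2/(4\sigma),&s\le2\sigma,\\ s-\sigma,&s>2\sigma.\end{cases} \tag{1.2}
$$

The algorithms of [20] converge to a minimizer in locally compact Hadamard spaces. The experiments there indicate that minimizers remove noise and keep edges, and that the terms (1.2) cope better with outliers than the quadratic one. The theory in [20] leaves open how far a minimizer is from the true image. The present paper answers this question for both terms (1.2) in Hadamard spaces.

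### 1.1. Error bounds for scalar and metric space valued data

Total variation (TV) regularization goes back to Rudin, Osher and Fatemi [15]. Deterministic properties of the $\ell^1$ data term were studied in [14, 3]. For scalar images, Gaussian noise and the quadratic data term, Hütter and Rigollet [8] proved risk bounds which match the lower bounds of [16] up to logarithms.

The closest result for a robust data term is due to Madrid Padilla and Chatterjee [13]. They show that scalar quantile TV denoising attains the rate $N^{-1/m}$ up to logarithms without moment assumptions. Pointwise formulas for scalar minimizers are given in [4]. They rest on the ordering of the real line.

For data in Hadamard spaces, Lin and Müller [12] obtained the minimax rate for one-dimensional signals. They use the quadratic data term, sub-Gaussian noise and an entropy condition. For manifolds, they verify this condition under bounds on the dimension and the curvature. Schötz [17] proved dimension-free bounds for medians and Huber-type means of a single distribution, and robust local regression is studied in [9]. We are not aware of earlier error bounds for (1.1) with the terms (1.2) and manifold-valued images.

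### 1.2. Robust denoising in Hadamard spaces

Our main result is Theorem 2.1. It bounds the error of any image $x$ by its suboptimality in (1.1), the variation of the true image, the number of overwritten pixels, a bias term and a small noise term. The sizes of the jumps, of the outliers and of the noise tails do not enter.

Two obstacles have to be overcome. First, the usual proofs control the noise by a uniform law of large numbers, and such laws fail in Hadamard spaces (Remark 3.5). We instead insert the data one pixel at a time and follow the minimum of an auxiliary functional whose regularizer grows slightly at each step. Second, the data terms (1.2) are not strongly convex, and a minimizer may follow an outlier arbitrarily far. We therefore compare it with its own soft thresholding towards the true image.

The first step draws on stability arguments for convex losses [18], which were applied in metric spaces in [5, 17], and on potential functions from online learning [6]. The auxiliary regularizer is the hyperbolic entropy of [7].

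### 1.3. Applications

We prove a lower bound, for spaces containing a flat plane, which matches Theorem 2.1 when $m\ge3$. The exponent $1/m$ of the logarithm also appears in minimax grid matching [19]. For independent impulse noise of rate below $1/2$, we bound the number of pixels which $\ell^1$-TV fails to restore exactly. We also show that the error in a window can be bounded regardless of the data outside it.

### 1.4. Organization of the article

Section 2 contains the model and the main theorem. In Section 3 we estimate the noise term, and in Section 4 we prove the theorem. Section 5 contains the applications.

## 2. The model and the error bound

### 2.1. Hadamard spaces

Throughout, $M$ is a separable Hadamard space, that is, a separable complete CAT(0) space. We write $[x,y]_t$ for the point at distance $t$ from $x$ on the geodesic to $y$. On $M^\Omega$ we use the distance $d^2(x,y)=\sum_i d^2(x_i,y_i)$.

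We need the following standard facts [1, 2]. A constant speed geodesic $\gamma:[0,1]\to M$ of length $w$ satisfies

$$
d^2(\gamma_s,z)\le(1-s)d^2(\gamma_0,z)+s\,d^2(\gamma_1,z)-s(1-s)w^2 \tag{2.1}
$$

for all $z$. If $\gamma'$ is a second geodesic, of length $w'$, then $t(s)=d(\gamma_s,\gamma'_s)$ is convex, and by [10, Corollary 2.1.3]

$$
t(s)^2\le(1-s)t(0)^2+s\,t(1)^2-s(1-s)\Delta^2,\qquad \Delta=\max\{|w-w'|,\,|t(1)-t(0)|\}. \tag{2.2}
$$

The Alexandrov angle $\angle_p(y,z)$ between points $y,z\neq p$ satisfies the triangle inequality, and

$$
d(y,z)\ge d(p,z)-d(p,y)\cos\angle_p(y,z). \tag{2.3}
$$

On manifolds it is the Riemannian angle. We set $\angle_p(y,z)=\pi$ if $y=p$ or $z=p$.

Products and closed convex subsets of Hadamard spaces are Hadamard spaces. Continuous coercive convex functions attain their minimum, and their proximal mappings are nonexpansive.

### 2.2. The noise

Let $g\in M^\Omega$ be the true image and let the $f_i$ be independent random points of $M$. Their laws may differ. Fix $\sigma>0$ and $0<\varepsilon\le1/4$. For the Huber data term we assume, for all $i$,

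$$
\mathbb P\big(d(f_i,g_i)\le\sigma\big)\ge\tfrac12+\varepsilon. \tag{H}
$$

For the $\ell^1$ data term we assume, for all $i$ and all $y\in M$,

$$
\mathbb P\big(d(f_i,g_i)\le\sigma\ \text{ and }\ \angle_{g_i}(f_i,y)\ge\varepsilon\big)\ge\tfrac12+\varepsilon. \tag{L}
$$

Condition (L) implies (H). It excludes atomless noise on the real line, a setting treated in [13] under a density assumption. Condition (H) alone would not suffice for the $\ell^1$ term: if $f_i=\pm\sigma/2$ with equal probability, then both values are medians and both satisfy (H).

The random function

$$
\psi_i(y)=H(d(y,f_i))-H(d(g_i,f_i))
$$

is convex and $1$-Lipschitz, and it vanishes at $g_i$. Hence its expectation exists without any moment assumption. We define the bias

$$
b_i=\sup\{-\mathbb E\psi_i(y):d(y,g_i)\le2\sigma\}\ge0 .
$$

We call the noise *centered* if all $b_i$ vanish. By convexity this means that $g_i$ is a median, respectively a Huber mean, of $f_i$.

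We measure error and variation by

$$
\operatorname{err}(x)=\sum_{i\in\Omega}\min\Big\{1,\frac{d(x_i,g_i)}{\sigma}\Big\}^2,\qquad V(x)=\sum_{\{i,j\}\in E}\min\Big\{1,\frac{d(x_i,x_j)}{\sigma}\Big\}.
$$

In an unbounded space the error has to be truncated, since an overwritten region may imitate a feature of arbitrary contrast.

### 2.3. The main result

Put $\nu=1$ if $m=2$ and $\nu=m$ if $m\ge3$.

**Theorem 2.1.** *There are constants $C,c>0$, depending only on $m$ and $\varepsilon$, with the following property. Use the Huber data term under (H) or the $\ell^1$ data term under (L). Let $\alpha>0$ and $0<\delta<1$. Then, with probability at least $1-\delta$, all $\tilde f,x\in M^\Omega$ satisfy*

$$
\operatorname{err}(x)\le C\Big(\alpha V(g)+K+Ne^{-c\alpha^\nu}+\log\frac e\delta+\frac1\sigma\sum_ib_i+\frac{J_{\tilde f}(x)-\min J_{\tilde f}}{\sigma}\Big), \tag{2.4}
$$

*where $K$ is the number of pixels with $\tilde f_i\ne f_i$.*

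The observed image $\tilde f$ may thus be chosen with full knowledge of $f$ and $g$. For centered noise, $N\ge2$ and $\alpha=(c^{-1}\log N)^{1/\nu}$, every minimizer has error

$$
O\big(V(g)\log^{1/\nu}N+K+\log(e/\delta)\big).
$$

Integration over $\delta$ gives the corresponding bound in expectation for any measurable choice of a minimizer. For the $\ell^1$ term, this estimator does not require knowledge of $\sigma$.

No such bound holds for the quadratic data term. Its minimizer satisfies $d(x_i,\tilde f_i)\le2m\alpha$, so it retains every sufficiently large outlier of the noise.

In the proofs we rescale the metric so that $\sigma=1$. Constants $C,c>0$ depend only on $m$ and $\varepsilon$ and may change from line to line.

## 3. The noise term in Hadamard spaces

Let $\beta=m/\nu$, so that $\beta=2$ if $m=2$ and $\beta=1$ otherwise. We fix an integer $1\le L\le n$ and partition $\Omega$ into boxes with side lengths in $[L,2L]$, called *blocks*. Let

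$$
\mathcal D=\{y\in M^\Omega: d(y_i,g_i)\le1\text{ for all }i\}.
$$

For $y\in\mathcal D$ we use the pseudometric

$$
\omega_y(i,j)=\min\{1,d(y_i,y_j)\}+\min\{1,d(g_i,g_j)\}
$$

on $\Omega$. Its sum over $E$ is $V(y)+V(g)$.

**Proposition 3.1.** *Let $0<\mu\le1$. With probability at least $1-\delta$, all $y\in\mathcal D$ satisfy*

$$
\sum_i\psi_i(y_i)\ge-5\mu\,d^2(y,g)-CL^\beta\big(V(y)+V(g)\big)-\sum_ib_i-\frac C\mu\Big(Ne^{-L^m}+\log\frac e\delta\Big).
$$

We need three lemmas. The first two concern only the grid.

**Lemma 3.2.** *Let $\omega$ be a pseudometric on a box $Q$ with side lengths at most $S$. Then*

$$
\frac1{|Q|}\sum_{i,j\in Q}\omega(i,j)\le\frac S2\sum_{e\in E,\ e\subset Q}\omega(e).
$$

*In particular, each block $B$ contains a pixel $*$ with $\sum_{i\in B}\omega(i,*)\le L\sum_{e\subset B}\omega(e)$.*

*Proof.* Join $i$ to $j$ by adjusting the coordinates one after the other. An edge parallel to a side of length $s$ lies on at most $(|Q|/s)(s^2/2)$ of these paths. Now apply the triangle inequality. ∎

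**Lemma 3.3.** *There are numbers $\varphi_k(e)\ge0$, for $k\in\Omega$ and $e\in E$, and $\varrho>0$ with the following property. If $B$ is the block of $k$ and $w\in\mathbb R^\Omega$ has Euclidean norm $|w|$, then*

$$
\frac1{|B|}\sum_{j\in B}w_j\le\sum_{e=\{i,j\}}\varphi_k(e)|w_i-w_j|+\varrho|w| . \tag{3.1}
$$

*Moreover,*

$$
\varphi_k(e)\le2L^{1-m},\qquad\sum_k\varphi_k(e)^2\le4^{m+2}L^{2\beta-m},\qquad N\varrho^2\le2^m+Ne^{-L^m}.
$$

*Proof.* Let $R=\min\{L^m,\lfloor\log_2(n/L)\rfloor\}$. Choose $B=Q_0\subset Q_1\subset\dots\subset Q_R\subset\Omega$, where $Q_r$ is a cube of side $2^rL$ for $r\ge1$. By Lemma 3.2, the averages of $w$ over $Q_{r-1}$ and $Q_r$ differ by at most

$$
(2^{r-1}L)^{1-m}\sum_{\{i,j\}\in E,\ i,j\in Q_r}|w_i-w_j|.
$$

The average over $Q_R$ is at most $\varrho|w|$ with $\varrho=(2^RL)^{-m/2}$. This gives (3.1) with $\varphi_k(e)=\sum_{r\ge1:\,e\subset Q_r}(2^{r-1}L)^{1-m}$. The bound on $N\varrho^2$ follows from the choice of $R$.

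The sum defining $\varphi_k(e)$ is at most twice its first term. For fixed $e$ and $r$, at most $(2^{r+1}L)^m$ pixels $k$ have $e\subset Q_r$. Hence

$$
\sum_k\varphi_k(e)^2\le4^{m+1}\sum_{r=1}^R(2^{r-1}L)^{2-m}.
$$

The last sum is at most $R\le L^2$ if $m=2$, and at most $2L^{2-m}$ otherwise. ∎

For $\lambda,a>0$ we define

$$
h_a(t)=\sup_{z\in\mathbb R}\big(zt-a\cosh\lambda z\big),\qquad t\ge0.
$$

This function is convex and nondecreasing. Taking $z=0$, respectively using $\cosh\lambda z\ge e^{\lambda z}/2$, we get

$$
-a\le h_a(t)\le\frac t\lambda\log\frac6{a\lambda}\qquad(0\le t\le3). \tag{3.2}
$$

The next lemma is the key estimate. It absorbs a force of size $\varphi$ by a change of $a$ which is only of second order in $\varphi$.

**Lemma 3.4.** *Let $\gamma,\gamma',w,w',t$ be as in (2.2). Let $0\le\varphi\le1/(2\lambda)$ and $a'=ae^{-2\lambda^2\varphi^2}$. Then*

$$
h_{a'}(t(1))-h_a(t(0))-(h_a\circ t)'(0+)\ge\varphi\,|w-w'| .
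$$

*Proof.* Since $|t(1)-t(0)|\le\Delta\le t(0)+t(1)$, there are $u,v\in\mathbb R^2$ with $|u|=t(0)$, $|v|=t(1)$ and $|u-v|=\Delta$. Then (2.2) says that $t(s)\le|(1-s)u+sv|$.

The function $\Phi(z)=a\cosh(\lambda|z|)$ on $\mathbb R^2$ is smooth, strictly convex and superlinear. Its convex conjugate is $h_a(|\cdot|)$, which is therefore differentiable. Let $z$ be the gradient of the conjugate at $u$. Then

$$
\nabla\Phi(z)=u,\qquad h_a(t(0))=\langle z,u\rangle-\Phi(z),\qquad(h_a\circ t)'(0+)\le\langle z,v-u\rangle .
$$

Choose $\zeta\in\mathbb R^2$ with $|\zeta|=\varphi$ and $\langle\zeta,v-u\rangle=\varphi\Delta$. By the definition of the conjugate,

$$
h_{a'}(t(1))\ge\langle z+\zeta,v\rangle-\tfrac{a'}a\Phi(z+\zeta).
$$

So the left-hand side of the assertion is at least

$$
\varphi\Delta+T-\tfrac{a'}a\Phi(z+\zeta),\qquad\text{where } T=\Phi(z)+\langle\zeta,\nabla\Phi(z)\rangle .
$$

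We have $|\nabla\Phi|\le\lambda\Phi$ and $\nabla^2\Phi\le\lambda^2\Phi\,I$. The first bound gives $T\ge\Phi(z)/2$, and $\Phi\le e^{1/2}\Phi(z)$ on the segment from $z$ to $z+\zeta$. Taylor's formula now yields

$$
\Phi(z+\zeta)\le T+\lambda^2\varphi^2\Phi(z)\le(1+2\lambda^2\varphi^2)T\le\tfrac a{a'}T .
$$

Since $\Delta\ge|w-w'|$, the claim follows. ∎

*Proof of Proposition 3.1.* We first average over blocks. For a pixel $k$ in the block $B$, put

$$
\Psi_k(y)=\frac1{|B|}\sum_{\substack{j\in B\\ d(g_j,g_k)\le1}}\psi_k(y_j),\qquad q_k(y)=\frac1{|B|}\sum_{j\in B}d^2(y_j,g_j),\qquad o_k=\frac1{|B|}\sum_{j\in B}\min\{1,d(g_j,g_k)\}.
$$

Let $y\in\mathcal D$. If $d(g_j,g_k)\le1$, then $d(y_j,y_k)\le3$, so $\psi_k(y_k)\ge\psi_k(y_j)-3\omega_y(j,k)$. Otherwise $\psi_k(y_k)\ge-1\ge-\omega_y(j,k)$. Lemma 3.2 therefore gives

$$
\sum_k\psi_k(y_k)\ge\sum_k\Psi_k(y)-3L\big(V(y)+V(g)\big),\qquad\sum_ko_k\le LV(g). \tag{3.3}
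$$

The function $\Psi_k$ is convex and depends only on $f_k$. For each fixed $y\in\mathcal D$,

$$
\mathbb E\Psi_k(y)\ge-b_k,\qquad|\Psi_k(y)|\le\sqrt{q_k(y)}+o_k\le\sqrt{2q_k(y)+2o_k}. \tag{3.4}
$$

Next we define the auxiliary functionals. To an edge $e=\{i,j\}$ with $d(g_i,g_j)\le1$ we attach one *link* $l$, with length $t_l(y)=d(y_i,y_j)$. To any other edge we attach two links, with lengths $d(y_i,g_i)$ and $d(y_j,g_j)$. There are at most $2mN$ links, and on $\mathcal D$

$$
t_l\le3,\qquad\sum_lt_l(y)\le3V(y)+2V(g). \tag{3.5}
$$

Number the pixels $1,\dots,N$ and put $\lambda=L^{m-\beta}/4$. Then $\lambda\varphi_k(e)\le1/2$ by Lemma 3.3. For a link $l$ attached to $e$, let

$$
a_{l,k}=\frac6\lambda\exp\Big(-L^m-2\lambda^2\sum_{r\le k}\varphi_r(e)^2\Big).
$$

For $0\le k\le N$, set

$$
F_k(y)=3\mu\,d^2(y,g)+\sum_{r\le k}\big(\Psi_r(y)+2\mu q_r(y)\big)+\sum_lh_{a_{l,k}}(t_l(y)),\qquad X_k=\min_{\mathcal D}F_k .
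$$

The minimum is attained and is a continuous function of $f_1,\dots,f_k$.

We now compare $X_k$ with $X_{k-1}$. Let $p$ minimize $F_{k-1}$, let $y\in\mathcal D$, and put $w_i=d(p_i,y_i)$. The right derivative of $F_{k-1}$ at $p$ along the geodesic to $y$ is nonnegative. We bound each summand of $F_k$ at $y$ from below by the value and the right derivative at $p$ of the corresponding summand of $F_{k-1}$. We use (2.1) for the first term, convexity for the terms with $r<k$, and Lemma 3.4 for the links. For an edge with two links, $\gamma'$ is constant, and we use $w_i+w_j\ge|w_i-w_j|$. Adding these bounds gives

$$
F_k(y)-X_{k-1}\ge3\mu|w|^2+\sum_{e=\{i,j\}}\varphi_k(e)|w_i-w_j|+\Psi_k(y)+2\mu q_k(y).
$$

Moreover, $\Psi_k(y)\ge\Psi_k(p)-|B|^{-1}\sum_{j\in B}w_j$ and $2q_k(y)\ge q_k(p)-2|w|^2$. By (3.1) and $\mu|w|^2-\varrho|w|\ge-\varrho^2/(4\mu)$, we obtain

$$
X_k-X_{k-1}\ge\Psi_k(p)+\mu q_k(p)-\frac{\varrho^2}{4\mu}.
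$$

The point $p$ does not depend on $f_k$. Hoeffding's lemma and (3.4) thus give

$$
\mathbb E\big[e^{-\mu(X_k-X_{k-1})}\,\big|\,f_1,\dots,f_{k-1}\big]\le\exp\big(\mu b_k+\mu^2o_k+\varrho^2/4\big).
$$

We iterate this bound and apply Markov's inequality. With probability at least $1-\delta$,

$$
X_N\ge X_0-\sum_kb_k-\mu LV(g)-\frac1\mu\Big(\frac{N\varrho^2}4+\log\frac1\delta\Big).
$$

By (3.2) and Lemma 3.3, we have $X_0\ge-CNe^{-L^m}$ and

$$
h_{a_{l,N}}(t)\le CL^mt/\lambda\le CL^\beta t\qquad(0\le t\le3).
$$

Finally, $\sum_kq_k(y)=d^2(y,g)$. The assertion follows from $F_N(y)\ge X_N$, (3.3) and (3.5). ∎

**Remark 3.5.** Proposition 3.1 cannot be strengthened to uniform closeness of the data term and its expectation. Join each $a\in\{1,\dots,q\}$ to each subset $S\ni a$ by an edge of length $\pi/2$. This graph has no cycle shorter than $2\pi$, so its Euclidean cone is a Hadamard space [2]. Draw a fixed number of samples uniformly from the points of radius one over $1,\dots,q$. Let $y$ be the point of radius one over the set of drawn indices. Then $y$ has distance $\sqrt2$ from every sample, while its expected distance from a new sample tends to $2$ as $q\to\infty$.

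## 4. Proof of the error bound

We first show that the data term grows quadratically near $g$ and linearly far from $g$, up to variation terms. Then we localize by soft thresholding. Both steps use the following observation.

**Lemma 4.1.** *Let $\chi:[0,\infty)\to[0,\infty)$ be $1$-Lipschitz with $\chi(0)=0$, and put $R_\chi(x,p)=[p,x]_{\chi(d(p,x))}$. Then*

$$
d\big(R_\chi(x,p),R_\chi(x',p')\big)\le3\big(d(x,x')+d(p,p')\big).
$$

*Proof.* Write $r=d(p,x)$, $r'=d(p',x')$ and $\Lambda=d(x,x')+d(p,p')$. Let $s=\chi(r)/r$, with $s=0$ if $r=0$. By convexity of the distance, $[p',x']_{sr'}$ is within $\Lambda$ of $R_\chi(x,p)$. Its distance from $R_\chi(x',p')$ is $|sr'-\chi(r')|\le2|r-r'|\le2\Lambda$. ∎

### 4.1. Growth of the data term

We call a pixel *near* if $d(f_i,g_i)\le1$. In the Huber case, a block $B$ is *typical* if at least $(1+\varepsilon)|B|/2$ of its pixels are near. In the $\ell^1$ case we require more: for every $j\in B$, at least $(1+\varepsilon)|B|/2$ pixels $i\in B\setminus\{j\}$ are near and satisfy $\angle_{g_i}(f_i,f_j)\ge\varepsilon$.

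Let $U$ be the number of pixels in atypical blocks. We condition on $f_j$, apply Hoeffding's inequality and sum over $j$. If $L\ge L_0(\varepsilon)$, this shows that $B$ is atypical with probability at most

$$
|B|e^{-\varepsilon^2|B|/8}\le e^{-\varepsilon^2|B|/16}.
$$

The blocks are independent, so $\mathbb Ee^{\varepsilon^2U/32}\le\exp(Ne^{-\varepsilon^2L^m/32})$. Hence, with probability at least $1-\delta/2$,

$$
U\le CZ,\qquad\text{where } Z=Ne^{-\varepsilon^2L^m/32}+\log(e/\delta). \tag{4.1}
$$

We put $\xi_i=1-\varepsilon/2$ for near pixels and $\xi_i=-1$ for all others.

**Proposition 4.2.** *Let $L\ge L_0$. With probability at least $1-\delta$, all $y\in\mathcal D$ and all $v\in[0,2]^\Omega$ satisfy*

$$
\sum_i\psi_i(y_i)\ge c\,d^2(y,g)-CL^\beta\big(V(y)+V(g)\big)-2\sum_ib_i-CZ, \tag{4.2}
$$

$$
\sum_i\xi_iv_i\ge\frac\varepsilon2\sum_iv_i-2L\sum_{\{i,j\}\in E}|v_i-v_j|-CZ. \tag{4.3}
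$$

*Proof.* We work on the event (4.1). On a typical block we have $\sum_B\xi_i\ge\varepsilon|B|/2$. So, for any $*\in B$,

$$
\sum_B\xi_iv_i\ge\frac\varepsilon2\sum_Bv_i-2\sum_B|v_i-v_*|.
$$

We choose $*$ by Lemma 3.2. Atypical blocks cost at most $3U$. This proves (4.3).

For (4.2), put $\theta=\varepsilon^2/20$ and $\kappa=\theta/16$. For $y\in\mathcal D$ let

$$
r_i=d(y_i,g_i),\qquad y_i'=[g_i,y_i]_{(r_i-\kappa r_i^2)/2}.
$$

In the $\ell^1$ case we call $i$ *frontal* if $r_i>0$ and $\psi_i(y_i)\le-(1-\theta)r_i$. This means that $f_i$ lies almost straight beyond $y_i$. In the Huber case no pixel is frontal. Let $\zeta_i=1-\varepsilon/2$ if $i$ is near and not frontal, and $\zeta_i=-1$ otherwise.

*Step 1: a pointwise estimate.* We claim that

$$
\psi_i(y_i)\ge2\psi_i(y_i')+\kappa r_i^2\zeta_i . \tag{4.4}
$$

We may assume $r_i>0$. Let $z$ be the midpoint of $g_i$ and $y_i$. Then

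$$
\psi_i(y_i)-2\psi_i(y_i')=A_1+A_2,\qquad A_1=\psi_i(y_i)-2\psi_i(z),\quad A_2=2\big(\psi_i(z)-\psi_i(y_i')\big).
$$

Convexity gives $A_1\ge0$, and the Lipschitz property gives $A_2\ge-\kappa r_i^2$. This settles the case $\zeta_i=-1$. Now let $i$ be near and not frontal.

In the Huber case, the whole geodesic from $g_i$ to $y_i$ lies within distance $2$ of $f_i$. So (2.1) gives $A_1\ge r_i^2/8\ge2\kappa r_i^2$, and (4.4) follows.

In the $\ell^1$ case, let $S=\psi_i(y_i)/r_i$, so that $S>-(1-\theta)$. Let $\bar d$ be the mean of $d(g_i,f_i)$ and $d(y_i,f_i)$. Then (2.1) reads

$$
d^2(z,f_i)\le\bar d^{\,2}-(1-S^2)r_i^2/4 .
$$

Since $\bar d+d(z,f_i)\le3$, we get

$$
A_1=2\big(\bar d-d(z,f_i)\big)\ge(1-S^2)r_i^2/6 .
$$

If $S\le1-\theta$, this is at least $2\kappa r_i^2$, and (4.4) follows. If $S>1-\theta$, then $\psi_i(z)\ge(1-2\theta)r_i/2$. By convexity, the slope of $\psi_i$ between $y_i'$ and $z$ is at least $1-2\theta$. Hence $A_2\ge(1-2\theta)\kappa r_i^2$, which gives (4.4) again.

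*Step 2: a block estimate.* We claim that for a typical block $B$ and any $*\in B$,

$$
\sum_B\zeta_ir_i^2\ge\frac\varepsilon2\sum_Br_i^2-C\sum_B\omega_y(i,*). \tag{4.5}
$$

We have $|r_i-r_j|\le\omega_y(i,j)$ and $r_i\le1$. It thus suffices to prove (4.5) with $r_*$ in place of each $r_i$, and we may assume $r_*>0$. Call $i\in B$ *aligned* if $\omega_y(i,*)\le\theta r_*/6$. The number $n'$ of the other pixels satisfies

$$
r_*^2n'\le\frac6\theta\sum_B\omega_y(i,*).
$$

Let $i$ and $j$ be aligned and frontal. Then $\omega_y(i,j)\le\theta r_*/3\le\theta r_i/2<1$, so no truncation is active in $\omega_y(i,j)$. Therefore

$$
d(g_i,f_j)-d(y_i,f_j)\ge(1-\theta)r_j-\omega_y(i,j)\ge(1-2\theta)r_i .
$$

In particular $f_j\ne g_i$, and (2.3) gives

$$
\cos\angle_{g_i}(y_i,f_j)\ge1-2\theta>\cos(\varepsilon/2).
$$

The same holds with $f_i$ in place of $f_j$. Consequently $\angle_{g_i}(f_i,f_j)<\varepsilon$.

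If there is an aligned frontal pixel, we use it as $j$ in the definition of a typical block. If there is none, we only use the number of near pixels. In both cases, at most $(1-\varepsilon)|B|/2$ aligned pixels have $\zeta_i=-1$. Hence $\sum_B\zeta_i\ge\varepsilon|B|/2-2n'$, and (4.5) follows.

*Step 3: summation.* We sum (4.4) over all pixels and use (4.5), Lemma 3.2 and (4.1). This gives

$$
\sum_i\psi_i(y_i)\ge2\sum_i\psi_i(y_i')+\frac{\kappa\varepsilon}2d^2(y,g)-CL\big(V(y)+V(g)\big)-CZ .
$$

We have $d^2(y',g)\le d^2(y,g)/4$. By Lemma 4.1, also $V(y')\le3(V(y)+V(g))$. Applying Proposition 3.1 to $y'$, with $\mu=\kappa\varepsilon/10$ and failure probability $\delta/2$, proves (4.2). ∎

### 4.2. Localization by soft thresholding

Let $D=6/\varepsilon$ and

$$
P_p(x)=[p,x]_{(d(p,x)-2D)_+}.
$$

This is the proximal mapping of $2D\,d(\cdot,p)$, the soft thresholding step of [20]. It is nonexpansive and maps the ball of radius $2D$ around $p$ to $p$. For $x\in M^\Omega$ and $e=\{i,j\}\in E$ we put

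$$
x_i'=P_{g_i}(x_i),\qquad s_i=\big(2D-d(x_i,g_i)\big)_+,\qquad \tau_e=\min\{d(x_i,x_j),\,s_i+s_j\}.
$$

**Lemma 4.3.** *For each edge $e=\{i,j\}$,*

$$
d(x_i,x_j)-d(x_i',x_j')\ge \tau_e-8D\min\{1,d(g_i,g_j)\}.
$$

*Proof.* Each pixel moves by at most $2D$, and $\tau_e\le4D$. This settles the case $d(g_i,g_j)>1$.

Otherwise, let $\bar s_j=(2D-d(x_j,g_i))_+$, so that $\bar s_j\ge s_j-d(g_i,g_j)$. On the geodesic from $x_i$ to $x_j$, the mapping $P_{g_i}$ is constant within distance $s_i$ of $x_i$, and also within distance $\bar s_j$ of $x_j$. It is nonexpansive on the remaining part. Hence

$$
d\big(P_{g_i}(x_i),P_{g_i}(x_j)\big)\le\big(d(x_i,x_j)-s_i-\bar s_j\big)_+\le d(x_i,x_j)-\tau_e+d(g_i,g_j).
$$

By Lemma 4.1, replacing $P_{g_i}(x_j)$ by $P_{g_j}(x_j)$ costs at most $3d(g_i,g_j)$. ∎

*Proof of Theorem 2.1.* Let $C_1=C_1(m,\varepsilon)$ be a large constant, fixed below, and put

$$
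L=\min\big\{n,\lfloor(\alpha/C_1)^{1/\beta}\rfloor\big\}.
$$

If $L<L_0$, then $N$ or $\alpha$ is bounded by a constant, and (2.4) follows from $\operatorname{err}(x)\le N$. So we assume $L\ge L_0$ and work on the event of Proposition 4.2. The choice of $L$ gives

$$
Z\le C\big(Ne^{-c\alpha^\nu}+\log(e/\delta)\big).
$$

Fix $x$ and $\tilde f$. We split the truncated distance from $x_i$ to $g_i$ into a near and a far part. Let

$$
u_i=\min\{d(x_i,g_i)/D,\,2\},\qquad r_i=\min\{u_i,2-u_i\},\qquad v_i=u_i-r_i=2(u_i-1)_+,
$$

and let $y_i=[g_i,x_i]_{r_i}$. Then $y\in\mathcal D$ and $v\in[0,2]^\Omega$. If $u_i\le1$, then $r_i=d(x_i,g_i)/D$. Otherwise $r_i+v_i\ge1$. Therefore

$$
d^2(y,g)+\sum_iv_i\ge c\operatorname{err}(x). \tag{4.6}
$$

Next we bound the variation of $y$ and $v$. Let $e=\{i,j\}$. Lemma 4.1 gives

$$
d(y_i,y_j)\le3d(x_i,x_j)+3d(g_i,g_j).
$$

Since $r_i\le s_i/D$, we also have $d(y_i,y_j)\le s_i+s_j+d(g_i,g_j)$. Furthermore, $|v_i-v_j|\le\min\{2,\,2|s_i-s_j|/D\}$ and $|s_i-s_j|\le \tau_e+d(g_i,g_j)$. Together, these bounds show that

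$$
V(y)+\sum_{\{i,j\}\in E}|v_i-v_j|\le C\Big(\sum_e\tau_e+V(g)\Big). \tag{4.7}
$$

We turn to the data term. The secant slope $S_i(t)=\psi_i([g_i,x_i]_t)/t$ is nondecreasing in $t$ and at least $-1$. If $v_i>0$, then $d(x_i,g_i)>D$. If, in addition, $i$ is near, then $s-1\le H(s)\le s$ gives $S_i(D)\ge1-3/D=\xi_i$. Since $d(x_i,x_i')=Du_i=D(r_i+v_i)$, convexity yields

$$
\psi_i(x_i)-\psi_i(x_i')\ge D(r_i+v_i)\,S_i\big(d(x_i,g_i)\big)\ge D\big(\psi_i(y_i)+\xi_iv_i\big)
$$

whenever $x_i\neq g_i$. If $x_i=g_i$, the two outer expressions vanish.

Replacing $f_i$ by $\tilde f_i$ changes the left-hand side by at most $4D$. With Lemma 4.3 we obtain

$$
J_{\tilde f}(x)-J_{\tilde f}(x')\ge D\sum_i\big(\psi_i(y_i)+\xi_iv_i\big)-4DK+\alpha\sum_e\tau_e-8D\alpha V(g).
$$

We insert (4.2), (4.3), (4.6) and (4.7). This gives

$$
J_{\tilde f}(x)-J_{\tilde f}(x')\ge c\operatorname{err}(x)+(\alpha-C_2L^\beta)\sum_e\tau_e-C\Big((\alpha+L^\beta)V(g)+K+\sum_ib_i+Z\Big),
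$$

where $C_2$ depends only on $m$ and $\varepsilon$ and not on $C_1$. We take $C_1=\max\{1,C_2\}$. Then $\alpha\ge C_1L^\beta$, the term containing $\tau_e$ is nonnegative, and (2.4) follows. ∎

**Remark 4.4.** The proof uses only one competitor $x'$, and it satisfies $d(x_i,x_i')\le12\sigma/\varepsilon$ for all $i$. So in (2.4) the minimum may be restricted to images with this property.

## 5. Applications

### 5.1. Cartan–Hadamard manifolds and diffusion tensor imaging

Let $M$ be a Cartan–Hadamard manifold of dimension at least two. Let $f_i=\exp_{g_i}(W_i)$, where the tangent vectors $W_i$ are independent and rotation invariant, with $\mathbb P(|W_i|\le\sigma)\ge3/4$. Their tails are arbitrary.

A cone of half-angle $\varepsilon$ carries at most the fraction $\varepsilon/\pi$ of the directions. So (H) and (L) hold with $\varepsilon=1/6$. The noise is centered by (2.3), the convexity of $H$ and the symmetry of $W_i$.

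Suppose that $V(g)=O(N^{1-1/m})$. This holds, for fixed $\sigma$, for samples of a piecewise Lipschitz image with Lipschitz edges. With $\alpha=(c^{-1}\log N)^{1/\nu}$, the expected error per pixel is then

$$
O\big(N^{-1/m}\log^{1/\nu}N+K/N\big).
$$

This applies to positive definite matrices of any order at least two, with the affine invariant metric. In particular, it applies to the limits of the algorithms of [20]. Their finite iterates are covered by the last term in (2.4).

### 5.2. Optimality

Let $1\le V_0\le N/2$ and $\alpha=(c^{-1}\log(N/V_0))^{1/\nu}$. For centered noise, $V(g)\le V_0$ and at most $K$ overwritten pixels, Theorem 2.1 gives

$$
\mathbb E\operatorname{err}(x)\le C\big(V_0\log^{1/\nu}(N/V_0)+K\big) \tag{5.1}
$$

for minimizers $x$. We compare this with what any estimator can achieve.

**Theorem 5.1.** *Suppose that $M$ contains an isometric copy of $\mathbb R^2$. Let $g$ take values in it, and let $f_i=g_i+\sigma W_i$ with independent $W_i$ of density proportional to $e^{-4|z|}$. This noise satisfies (H) and (L) with $\varepsilon=1/4$ and is centered for both data terms.*

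*There are $C,c>0$, depending only on $m$, such that the following holds. If*

$$
N\ge2,\qquad2m\log N\le V_0\le N/C,\qquad K\le N,\qquad2mK^{1-1/m}\le V_0,
$$

*then every estimator has expected error at least $c\,(V_0\log^{1/m}(N/V_0)+K)$ for some $g$ with $V(g)\le V_0$ and some rule for overwriting at most $K$ pixels.*

In this range, (5.1) is therefore the minimax rate for $m\ge3$. For $m=2$ it is optimal up to the factor $\log^{1/2}(N/V_0)$.

*Proof.* Let $\sigma=1$. For any $y\in M$, the directions in the plane which make an angle less than $\varepsilon$ with $y$ lie in an arc of length $2\varepsilon$. So the probability in (L) is at least $(1-5e^{-4})(1-\varepsilon/\pi)>3/4$. The noise is centered within the plane by symmetry and convexity. It is centered in $M$ because projection onto the plane does not increase the distance to any $f_i$.

Fix a unit vector $\mathbf u$ in the plane. Every $x\in M$ satisfies

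$$
\min\{1,d(x,0)\}^2+\min\{1,d(x,\mathbf u)\}^2\ge\tfrac12 . \tag{5.2}
$$

Let $L=\lfloor(\tfrac1{32}\log(N/V_0))^{1/m}\rfloor$ and $q=\lfloor V_0/(2mL^{m-1})\rfloor$. Both are at least one if $C$ is large. The grid contains at least $N/(2L)^m$ disjoint cubes of side $L$. For large $C$, we can form $q$ disjoint groups of at least $2(N/V_0)^{1/4}$ such cubes each.

In each group we choose one cube uniformly and independently. Let $g=\mathbf u$ on the chosen cubes and $g=0$ elsewhere. Then $V(g)\le V_0$.

A shift by $\mathbf u$ changes the noise density by a factor between $e^{-4}$ and $e^4$. The posterior probability that a given cube was chosen is therefore at most

$$
\frac{e^{8L^m}}{2(N/V_0)^{1/4}}\le\frac12 .
$$

Let $\pi_i\le1/2$ be the posterior probability that $g_i=\mathbf u$. By (5.2), the posterior error of any estimator is at least

$$
\tfrac12\sum_i\pi_i=\tfrac12qL^m\ge\frac{V_0L}{8m}.
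$$

This gives the first term of the lower bound.

For the second term, let $K\ge1$ and let $Q$ be a cube of side $\lfloor K^{1/m}\rfloor$. The image which equals $\mathbf u$ on $Q$ and $0$ elsewhere has $V(g)\le V_0$. If the adversary subtracts $\mathbf u$ on $Q$, the observations have the same law as for $g=0$. By (5.2), the expected error is at least $|Q|/4\ge2^{-m-2}K$ in one of these two cases. ∎

### 5.3. Exact restoration under impulse noise

**Corollary 5.2.** *Let the $f_i$ be independent with $\mathbb P(f_i=g_i)\ge\frac12+\varepsilon$, and let $s(g)$ be the number of edges on which $g$ jumps. With probability at least $1-\delta$, every $\ell^1$-TV minimizer for every $\tilde f$ equals $g$ at all but*

$$
C\big(\alpha\,s(g)+K+Ne^{-c\alpha^\nu}+\log(e/\delta)\big)
$$

*pixels.*

*Proof.* Condition (L) holds for every $\sigma>0$. The noise is centered, since $\mathbb E\psi_i(y)\ge2\varepsilon\,d(y,g_i)$. Moreover $V(g)\le s(g)$, and the functional does not depend on $\sigma$. With probability at least $1-\delta$, the event of Theorem 2.1 occurs for infinitely many of the values $\sigma=1/k$. Along these values, $\operatorname{err}(x)$ tends to the number of pixels with $x_i\neq g_i$. ∎

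### 5.4. Locality

**Corollary 5.3.** *Let $Q\subset\Omega$ be a cube of side $s$. Assume that the noise in $Q$ is independent, centered and satisfies the hypothesis of Theorem 2.1. Let $\operatorname{err}_Q$, $V_Q$ and $K_Q$ be computed within $Q$. With probability at least $1-\delta$, every minimizer $x$ of $J_{\tilde f}$ on $\Omega$, for every $\tilde f$, satisfies*

$$
\operatorname{err}_Q(x)\le C\big(\alpha V_Q(g)+\alpha s^{m-1}+K_Q+s^me^{-c\alpha^\nu}+\log(e/\delta)\big).
$$

*Proof.* At most $2ms^{m-1}$ edges leave $Q$. Moving the pixels in $Q$ by at most $12\sigma/\varepsilon$ changes their contribution to (1.1) by at most $C\alpha\sigma s^{m-1}$. Since $x$ is a minimizer, such a move lowers the functional of the grid $Q$ by at most this amount. Now apply Theorem 2.1 on $Q$, together with Remark 4.4. ∎

## 6. Conclusion and future research

We have shown that TV minimization with $\ell^1$ and Huber data terms denoises images in every separable Hadamard space, under conditions (H) or (L), without moment assumptions and in the presence of arbitrary outliers. In the setting of Theorem 5.1, the rate is minimax optimal on grids of dimension at least three.

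In the plane, the exponent of the logarithm lies between $1/2$ and $1$, and we have not determined it. The analogy with grid matching [11] suggests $3/4$ for TV minimizers. Our proofs use nonpositive curvature throughout, so the circle, the sphere and the rotation group considered in [20] are not covered.

## References

[1] M. Bačák. *Convex Analysis and Optimization in Hadamard Spaces.* De Gruyter, 2014.

[2] M. Bridson and A. Haefliger. *Metric Spaces of Non-Positive Curvature.* Springer, 1999.

[3] T. Chan and S. Esedoglu. Aspects of total variation regularized $L^1$ function approximation. *SIAM J. Appl. Math.*, 65:1817–1837, 2005.

[4] S. Chatterjee and D. Ghoshal. Pointwise minmax representations for total variation denoising on graphs. arXiv:2611.25287, 2026.

[5] P. Escande. On the concentration of the minimizers of empirical risks. *J. Mach. Learn. Res.*, 25, 2024.

[6] D. Foster, A. Rakhlin, and K. Sridharan. Online learning: sufficient statistics and the Burkholder method. In *Conference on Learning Theory*, 2018.

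[7] U. Ghai, E. Hazan, and Y. Singer. Exponentiated gradient meets gradient descent. In *Algorithmic Learning Theory*, 2020.

[8] J.-C. Hütter and P. Rigollet. Optimal rates for total variation denoising. In *Conference on Learning Theory*, 2016.

[9] C. J. Im and D. Kurisu. Robust local Fréchet regression: nonasymptotic theory and minimax optimality. arXiv:2610.23757, 2026.

[10] N. Korevaar and R. Schoen. Sobolev spaces and harmonic maps for metric space targets. *Comm. Anal. Geom.*, 1:561–659, 1993.

[11] T. Leighton and P. Shor. Tight bounds for minimax grid matching with applications to the average case analysis of algorithms. *Combinatorica*, 9:161–187, 1989.

[12] Z. Lin and H.-G. Müller. Total variation regularized Fréchet regression for metric-space valued data. *Ann. Statist.*, 49:3510–3533, 2021.

[13] O. H. Madrid Padilla and S. Chatterjee. Risk bounds for quantile trend filtering. *Biometrika*, 109:751–768, 2022.

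[14] M. Nikolova. A variational approach to remove outliers and impulse noise. *J. Math. Imaging Vision*, 20:99–120, 2004.

[15] L. Rudin, S. Osher, and E. Fatemi. Nonlinear total variation based noise removal algorithms. *Physica D*, 60:259–268, 1992.

[16] V. Sadhanala, Y.-X. Wang, and R. Tibshirani. Total variation classes beyond 1d: minimax rates, and the limitations of linear smoothers. In *Advances in Neural Information Processing Systems*, 2016.

[17] C. Schötz. Transformed Fréchet means for robust estimation in Hadamard spaces. arXiv:2511.06933, 2025.

[18] S. Shalev-Shwartz, O. Shamir, N. Srebro, and K. Sridharan. Learnability, stability and uniform convergence. *J. Mach. Learn. Res.*, 11:2635–2670, 2010.

[19] P. Shor and J. Yukich. Minimax grid matching and empirical measures. *Ann. Probab.*, 19:1338–1348, 1991.

[20] A. Weinmann, L. Demaret, and M. Storath. Total variation regularization for manifold-valued data. *SIAM J. Imaging Sci.*, 7:2226–2257, 2014. arXiv:1312.7710.
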